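# COMPONENTWISE OPTIMAL ESTIMATION IN NESTED ADDITIVE REGRESSION MODELS WITH UNKNOWN LINK FUNCTIONS

Claude

*Autonomous unpublished manuscript*

This paper studies regression functions that are built from unknown functions of one variable by summation and composition along a tree of arbitrary depth. We show that each of these functions can be estimated at the rate given by the entropy of its own class, even if the others have only two square integrable derivatives. One estimator attains all these rates simultaneously, without knowledge of the smoothness and without logarithmic loss. The links need not be monotone, and the design density need not be smooth. Parametric components can be estimated at rate $n^{-1/2}$, efficiently so if the errors are Gaussian. The results answer a question and prove a conjecture of Horowitz and Mammen (2007).

**1. Introduction.** This paper concerns the estimation of the individual functions in a nested additive regression model. With one level of nesting, the model is

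$$Y=F[m_1(X^1)+\cdots+m_d(X^d)]+U,\tag{1}$$

where $F,m_1,\dots,m_d$ are unknown and $E[U|X]=0$. In general a summand may itself have this form, as in

$$Y=F[G\{m_1(X^1)+m_2(X^2)\}+m_3(X^3)]+U,\tag{2}$$

and any finite number of levels is allowed.

Horowitz and Mammen [9] proved that penalized least squares estimates the regression function at rate $n^{-k/(2k+1)}$ if all functions have $k\ge2$ derivatives. For (1), with $F'$ bounded away from zero, their Theorem 3.2 gives the same rate for $F$ and the $m_j$. They conjectured that this theorem extends to deeper models. They also asked whether components of different smoothness can each attain the rate of their own entropy, and whether parametric components can be estimated efficiently at rate $n^{-1/2}$.

Our main result, Theorem 3.1, shows that these individual rates are attainable at every depth. Suppose that in (2) the functions $F,m_1,m_2$ have two derivatives, $G$ has ten and $m_3$ is linear. Our estimator then has rate $n^{-2/5}$ for the first three functions, $n^{-10/21}$ for $G$ and $n^{-1/2}$ for $m_3$, and it need not be told which function is of which kind. Thus $G$ is estimated faster than its own argument. The assumption that links have derivatives bounded away from zero is replaced by the assumption that no link is constant on an interval.

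Rates for composite regression functions have been obtained by Juditsky, Lepski and Tsybakov [12], Baraud and Birgé [1], Schmidt-Hieber [17], Kohler and Langer [13] and Liu, Chatzi and Lai [15]. They concern the composite function and are governed by its most difficult ingredient. Identification of (1) with a monotone link is treated in [7, 9, 15], and Fronzi [4] studies identification of sums of such models from exact data. For model (1), Horowitz and Mammen [10] obtain pointwise oracle efficiency at rate $n^{-2/5}$, Lin, Pan, Lv and Zhang [14] study efficient estimation, and Zhang and Lian [24] add a linear part. Individual rates under unequal smoothness are known for additive models without an unknown link; see Horowitz, Klemelä and Mammen [8], van de Geer and Muro [19], Wahl [22] and Gregory, Mammen and Wahl [5]. We know of no corresponding result for nested models with unknown links.

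Our estimator first undersmooths and then resmooths, an idea taken from [5, 8, 22]. Two things must be established to use it here. One is that the linearized model has a bounded inverse. Our proof of this starts from an integration by parts similar to that in the projection inequalities of Johnson and Barron [11]. The other is that the linearization error is of smaller order than $n^{-1/2}$, although the links and their arguments are known only at rate $n^{-2/5}$. For this we control a preliminary estimator in $L_p$ with $p>5/2$. That estimator combines the test sets of Yatracos [23] with a multiscale residual criterion of the kind used by Davies and Kovac [3].

Section 2 treats identification and stability and settles the conjecture. Section 3 contains the main result, and Section 4 deals with parametric components. Section 5 concludes. All proofs are collected in Section 6.

**2. Identification and stability in nested additive models.** Let $\mathcal T$ be a known finite tree with root $o$ and leaves $1,\dots,d$, where $d\ge2$. The other nodes, including the root, are called inner nodes, and $\mathrm{ch}(v)$ is the set of children of $v$. A *network* is a collection $\theta=(m_v)_{v\in\mathcal T}$ of functions on $\mathbb R$. It defines functions of $x\in[0,1]^d$ by

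$$Z_j=x_j\ \ (j\text{ a leaf}),\qquad Z_v=\sum_{c\in \mathrm{ch}(v)}A_c\ \ (v\text{ inner}),\qquad A_v=m_v(Z_v).$$

The regression function is $H=H_\theta=A_o$. The functions at inner nodes are the links. Only the values of $m_v$ on the range $I_v$ of $Z_v$ affect $H$. For a network $\tilde\theta$ we write $\tilde Z_v,\tilde A_v,\tilde H$, and so on.

Integrals of functions of $x$, and the norms $\|\cdot\|_p$, refer to Lebesgue measure on $[0,1]^d$. Let $W$ be the Sobolev space with norm

$$\|f\|_W^2=\int_{\mathbb R}[f(z)^2+f'(z)^2+f''(z)^2]e^{-z^2}\,dz.$$

The weight is only a convenience. Every function with a square integrable second derivative on a compact interval extends to an element of $W$. For $g=(g_v)\in W^{\mathcal T}$ put

$$\|g\|_W^2=\sum_v\|g_v\|_W^2,\qquad |g|_p=\sum_v\|g_v(Z_v)\|_p .$$

We call a network *normalized* if

$$\int A_v=0\ \ (v\neq o),\qquad \int Z_v^2=1\ \ (v\text{ inner}).\tag{3}$$

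For model (1), this is the normalization of [9]. If no $Z_v$ is constant, (3) can be achieved by affine changes that leave $H$ fixed, working upward from the leaves. One sign remains free at each inner node, since we may replace $m_v(z)$ by $m_v(-z)$ and $m_c$ by $-m_c$ for all $c\in\mathrm{ch}(v)$. This reverses $Z_v$ and changes no other $Z_u$. We say that $\tilde\theta$ is *aligned* with $\theta$ if $\int\tilde Z_vZ_v\ge0$ for all inner $v$. Alignment can always be achieved by sign changes.

The true network is assumed to satisfy the following condition.

(A1) $\theta\in W^{\mathcal T}$ is normalized. For each inner node $v$, at least two of the $A_c$, $c\in\mathrm{ch}(v)$, are nonconstant, and $m_v$ is not constant on any nondegenerate subinterval of $I_v$.

The condition on the summands is needed for identification, as in [9]. Some condition on the links is also needed, because a flat piece of a link can hide part of a lower function altogether. Links may have critical points, and the functions at the leaves may have flat pieces.

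PROPOSITION 2.1. *Let* (A1) *hold, and let $\tilde\theta$ be a network of continuously differentiable functions with $\tilde H=H$. Then each $\tilde Z_v$ is a nonconstant affine function of $Z_v$. If $\tilde\theta$ is normalized and aligned with $\theta$, then $\tilde m_v=m_v$ on $I_v$ for all $v$.*

To make this quantitative, let $D_vg$ be the derivative of $A_v$ in the direction $g\in W^{\mathcal T}$. That is,

$$D_jg=g_j(x_j),\qquad D_vg=g_v(Z_v)+m_v'(Z_v)\sum_{c\in\mathrm{ch}(v)}D_cg,\qquad D=D_o.\tag{4}$$

Let $\Gamma g$ be the vector with entries $\int D_vg$ for $v\ne o$ and $\int Z_v\sum_{c\in\mathrm{ch}(v)}D_cg$ for inner $v$. The equation $\Gamma g=0$ is the linearization of (3).

THEOREM 2.2. *Let* (A1) *hold and let $1\le p<\infty$.*

(i) *There is a constant $C$ such that $|g|_p\le C(\|Dg\|_p+|\Gamma g|)$ for all $g\in W^{\mathcal T}$.*

(ii) *For each $M$ there is a constant $C$ such that*

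$$|\tilde\theta-\theta|_p\le C\|\tilde H-H\|_p$$

*for all normalized $\tilde\theta$ that are aligned with $\theta$ and satisfy $\|\tilde\theta\|_W\le M$.*

COROLLARY 2.3. *Let* (A1) *hold and let $k\ge2$. Suppose that an estimator $\hat\theta$ satisfies $\|\hat H-H\|_2=O_P(r_n)$ with $r_n\to0$, and that $\int(\hat m_v')^2+\int(\hat m_v^{(k)})^2=O_P(1)$ for all $v$. The integrals are over $\mathbb R$ for links and over $[0,1]$ for leaves. Then, after normalization and alignment, $|\hat\theta-\theta|_2=O_P(r_n)$.*

By Theorem 4.2 of [9], the penalized least squares estimator of that paper has both properties, with $r_n=n^{-k/(2k+1)}$, when the design density is bounded away from zero. Corollary 2.3 therefore proves the conjecture in Section 4 of [9], under a weaker condition on the links. Here it is understood, as identification requires, that every sum in the model has at least two terms.

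**3. Optimal estimation of components with different smoothness.** We observe $Y_i=H(X_i)+U_i$ for $i=1,\dots,n$ and make the following assumptions.

(A2) The pairs $(X_i,U_i)$ are independent copies of $(X,U)$. Almost surely, $E[U|X]=0$ and $E[\exp(t_U|U|)\,|X]\le c_U$ for constants $t_U,c_U>0$.

(A3) The distribution $P$ of $X$ has a density on $[0,1]^d$ that is bounded away from $0$ and $\infty$.

(A4) For given bounded functions $\psi_v$, we have $\int Z_v\psi_v>0$ for all inner $v$.

Apart from the requirement of identically distributed errors, (A2) and (A3) are the conditions used for component estimation in [9]. None of their constants needs to be known. Assumption (A4) only selects one of the finitely many sign versions of $\theta$. If it is dropped, the proofs apply to each version on the event that the preliminary estimate below is aligned with it, so the results hold up to signs.

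We divide the sample into a first part of size $n_1=\lceil n/\log n\rceil$ and two further parts of nearly equal size. The estimator has three stages.

The first stage uses the first part. For integers $M,j\ge1$, let $\mathcal N_{M,j}$ be a smallest $2^{-j}$-net of $\{H_\vartheta:\|\vartheta\|_W\le M\}$ in the supremum norm. Let $\mathcal B_{M,j}$ consist of the sets $\{G_1-G_2>3\cdot2^{-j}\}$ with $G_1,G_2\in\mathcal N_{M,j}$. Put $\Lambda_{M,j}=2\log|\mathcal N_{M,j}|+M+j$ and $N_B=\#\{i\le n_1:X_i\in B\}$, and define

$$S(\vartheta)=\sup_{M,j}\ \max_{B\in\mathcal B_{M,j}}\frac{\big|\sum_{i\le n_1}[Y_i-H_\vartheta(X_i)]1_B(X_i)\big|}{(N_B\Lambda_{M,j})^{1/2}+\Lambda_{M,j}}.$$

The preliminary estimate $\tilde\theta$ minimizes $S(\vartheta)+\|\vartheta\|_W$, up to an additive error of 1, over the normalized networks that satisfy the inequalities in (A4) weakly.

The second stage is a linear smoothing problem with a very small roughness penalty. Let $\tilde D$ and $\tilde\Gamma$ be the operators of Section 2 at $\tilde\theta$. Let $P_n$ be the empirical measure of the second part, and put $\lambda_n=(n\log n)^{-1}$. Let $\bar g$ minimize

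$$P_n(Y-\tilde H-\tilde Dg)^2+(\log n)|\tilde\Gamma g|^2+\lambda_n\|g\|_W^2\tag{5}$$

over $g\in W^{\mathcal T}$, and set $\bar m_v=\tilde m_v+\bar g_v$. Define $\bar m_v^\dagger$ in the same way from the third part.

The third stage resmooths each function separately. Fix a sequence of nonempty classes $\mathcal F_1,\mathcal F_2,\ldots\subset W$, and write $\|f\|_v=\|f(\tilde Z_v)\|_2$. Let $\hat m_{v,l}$ minimize

$$\|\bar m_v-f\|_v^2+n^{-1}\|f\|_W^2\tag{6}$$

over $f\in\mathcal F_l$, up to an error of $n^{-1}$. The final estimate is $\hat m_v=\hat m_{v,\hat l}$, where $\hat l=\hat l(v)$ minimizes

$$\|\bar m_v^\dagger-\hat m_{v,l}\|_v^2+n^{-1}(\|\hat m_{v,l}\|_W^2+l^2).\tag{7}$$

We use the customary relation between entropy and rate, with $N$ denoting covering numbers. A sequence $\delta_n\ge n^{-1/2}$ is an *entropy rate* of $\mathcal F$ if, for every compact interval, there is a constant $C$ such that

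$$\int_0^\delta\sqrt{\log N\big(t,\{f\in\mathcal F:\|f-f_0\|_{L_2(\nu)}\le\delta\},L_2(\nu)\big)}\,dt\le C\sqrt n\,\delta_n\delta\tag{8}$$

for all $n$, all $\delta\ge\delta_n$, all $f_0\in\mathcal F$ and all probability measures $\nu$ on that interval.

THEOREM 3.1. *Let* (A1)–(A4) *hold, and let $v$ be any node. Suppose that $m_v$ coincides on $I_v$ with an element of some $\mathcal F_l$, and that $\delta_n$ is an entropy rate of $\mathcal F_l$. Then*

$$\int[\hat m_v(Z_v(x))-m_v(Z_v(x))]^2\,dx=O_P(\delta_n^2).\tag{9}$$

*The bound is locally uniform. It also holds along every sequence of normalized true networks that are bounded in $W^{\mathcal T}$, converge to $\theta$ uniformly on compact sets and have their $v$th component in $\mathcal F_l$.*

A finite-dimensional linear space has entropy rate $n^{-1/2}$. On a compact interval, the ball $\{f:\sum_{r\le k}\int (f^{(r)})^2e^{-z^2}dz\le M\}$ has supremum norm entropy $O(t^{-1/k})$ (Birman and Solomjak [2]), so it has entropy rate $n^{-k/(2k+1)}$. Letting the $\mathcal F_l$ run through all spaces of polynomials of bounded degree and all such balls with integers $k\ge2$ and $M\ge1$ gives the following result.

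COROLLARY 3.2. *Under* (A1)–(A4), *one estimator has the following properties at every node $v$. If $m_v$ has $k_v\ge2$ square integrable derivatives on $I_v$, then the left-hand side of* (9) *is $O_P(n^{-2k_v/(2k_v+1)})$. If $m_v$ is a polynomial on $I_v$, it is $O_P(n^{-1})$.*

These are the optimal rates for direct regression on an observed $Z_v$ (Stone [18]). The second stage also yields the one-dimensional rate in the supremum norm.

THEOREM 3.3. *Let* (A1)–(A4) *hold. Let $J=[0,1]$ if $v$ is a leaf, and otherwise let $J$ be a compact interval in the interior of $I_v$. Suppose that $m_v$ is Hölder smooth of order $s$ on $J$. Let $\Pi$ be the $L_2(J)$ projection onto piecewise polynomials of degree $\lceil s\rceil$ on $K_n\asymp(n/\log n)^{1/(2s+1)}$ equal cells. Then*

$$\sup_J|\Pi\bar m_v-m_v|=O_P\big((\log n/n)^{s/(2s+1)}\big).$$

This is compatible with the slower supremum norm rates of [12] that are discussed in [9]. Those concern $H$ over a class in which the link may shrink to a constant.

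**4. Efficient estimation of parametric components.** Suppose now that the functions at a set $\mathcal P$ of nodes are specified as $(m_v)_{v\in\mathcal P}=\mu(\beta)$, with $\beta$ in a compact set $\mathcal K\subset\mathbb R^r$. The true value is $\beta_0$. Write $\dot\mu$ for the derivative of $\mu$. Let $\mathbb V(\beta)$ be the space of $g\in W^{\mathcal T}$ for which $(g_v)_{v\in\mathcal P}=\dot\mu(\beta)t$ with some $t=t(g)\in\mathbb R^r$.

(A5) The point $\beta_0$ is interior to $\mathcal K$, and $\mu$ is twice continuously differentiable from a neighborhood of $\mathcal K$ into $W^{\mathcal P}$. When the functions are restricted to the intervals $I_v$, $\mu(\beta)=\mu(\beta_0)$ implies $\beta=\beta_0$, and $\dot\mu(\beta_0)t=0$ implies $t=0$. The restriction of $\Gamma$ to $\mathbb V(\beta_0)$ is surjective.

The last condition holds if each parametric function below the root has its own free intercept and multiplicative factor. Indeed, adding $\alpha_c+\tau m_c$ to $g_c$ for all $c\in\mathrm{ch}(v)$ changes $\int D_cg$ by $\alpha_c$ and $\int Z_v\sum_cD_cg$ by $\tau$. The entries of $\Gamma g$ can thus be prescribed successively from the leaves upward. Linear terms and logistic links are examples.

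We restrict the first stage to this model and denote its parameter estimate by $\tilde\beta$. We then minimize (5) over $\mathbb V(\tilde\beta)$, using all $n-n_1$ remaining observations, and put $\hat\beta=\tilde\beta+t(\bar g)$.

Let $\mathbb T$ be the closure in $L_2(P)$ of $\{Dg:g\in\mathbb V(\beta_0),\ \Gamma g=0\}$. For these $g$, Theorem 2.2(i) gives $|t(g)|\le C\|Dg\|_{L_2(P)}$. Hence there is a unique $\varphi\in\mathbb T^r$ with

$$t(g)=P(\varphi\,Dg)\qquad\text{for all }g\in\mathbb V(\beta_0)\text{ with }\Gamma g=0.\tag{10}$$

THEOREM 4.1. *Let* (A1)–(A5) *hold. Then*

$$\sqrt n(\hat\beta-\beta_0)=n^{-1/2}\sum_{i=1}^n\varphi(X_i)U_i+o_P(1).\tag{11}$$

*If $U$ is $N(0,\sigma^2)$ and independent of $X$, then $\hat\beta$ is semiparametrically efficient, with limit distribution $N(0,\sigma^2P\varphi\varphi^{\mathsf T})$.*

**5. Conclusions and extensions.** In a nested additive model, two derivatives for every function are enough to make the rate for each function independent of the smoothness of the others. This holds for links at any level as well as for the functions at the leaves.

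Three questions remain. First, Theorems 3.1, 3.3 and 4.1 concern a new estimator. We have not shown that joint penalized least squares has these properties. Second, our first stage is a theoretical construction. A practical substitute would have to satisfy Lemma 6.3 below. Third, each covariate enters at one leaf only, as in the conjecture of [9]. With repeated covariates identification can fail [4], and further conditions are needed.

**6. Proofs.** Constants $C,c>0$ may change from line to line. On a compact interval, $|f|$, $|f'|$ and the Hölder constant of order $1/2$ of $f'$ are at most $C\|f\|_W$. Bounded sets in $W$ are therefore relatively compact for $C^1$ convergence on compact sets. Also, a bound on $\|\theta\|_W$ bounds all $Z_v$ and their gradients.

Suppose that a function $G$ on the cube and its Hölder constant of order $1/2$ are bounded by $L$. Then $|G|\ge\|G\|_\infty/2$ on a set of volume at least $c(\|G\|_\infty/L)^{2d}$. Hence

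$$\|G\|_\infty\le CL^{d/(d+1)}\|G\|_2^{1/(d+1)}.\tag{12}$$

We begin with two analytic lemmas. A box is a product of nondegenerate compact intervals.

LEMMA 6.1. *Let $Z$ be a nonconstant $C^1$ function on a box $R$.*

(i) *If $T$ is a compact interval in the interior of $Z(R)$, then $\int_T\phi\le C\int_R\phi(Z)$ for all Borel functions $\phi\ge0$.*

(ii) *For $1\le p<\infty$ and all $f\in W$,*

$$\int_R|f'(Z)|^{3p+2}\le C\|f\|_W^{2p+2}\int_R|f(Z)|^p.$$

PROOF. Let $G$ be the distribution function of $Z$ under the uniform law on $R$. Apply the Poincaré inequality $\int_R\int_R|u(x)-u(x')|\le C\int_R|\nabla u|$ to $u=\Phi(Z)$, where $\Phi'=\phi\ge0$ is continuous. This gives

$$\int\phi(t)G(t)[1-G(t)]\,dt\le C\|\nabla Z\|_\infty\int_R\phi(Z).\tag{13}$$

Both sides are integrals with respect to finite measures, so (13) extends to Borel functions $\phi\ge0$. Since $G(1-G)$ is bounded away from zero on $T$, part (i) follows.

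For (ii), let $\|f\|_W=1$ and $Z(R)=[a,a+4b]$. Take $z\in[a,a+2b]$ and put $s=|f'(z)|$. For a small constant $c$, we have $cs^2\le b$ and $|f'|\ge s/2$ on $[z,z+cs^2]$. Thus $|f|\ge cs^3/8$ on at least half of that interval, and

$$|f'(z)|^{3p+2}\le C\int_z^{z+b}|f(t)|^p\,dt.$$

Integrating over $[a,a+2b]$ with respect to $dG(z)$ gives the upper bound $C\int_a^{a+3b}|f|^pG\,dt$. On $[a,a+3b]$, the function $1-G$ is bounded away from zero, so (13) applies. The upper half of the range is treated symmetrically. $\square$

The next lemma is a stability result for Pexider's functional equation. For background on such results, see Hyers, Isac and Rassias [6].

LEMMA 6.2. *Let $A(x)$ and $B(y)$ be nonconstant $C^1$ functions on cubes $\mathcal X$ and $\mathcal Y$, and let $Z=A+B$. Let $w$ be continuous on the range of $Z$ and nonzero on a dense subset of it. For $1\le p<\infty$ there is a constant $C$ such that, for all continuous $a(x)$, $b(y)$ and $f(z)$,*

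$$\min_{\tau,\alpha\in\mathbb R}\|a+b-\tau Z-\alpha\|_p\le C\|f(Z)+w(Z)(a+b)\|_p .$$

PROOF. Denote the norm on the right by $\Delta$, and put $\phi=-f/w$ where $w\ne0$. Call a product of boxes $R\times S$ *good* if $w(Z)$ has no zero on it. On a good product,

$$\|a+b-\phi(Z)\|_{L_p(R\times S)}\le C\Delta.\tag{14}$$

We use the following observation. If $B$ is nonconstant on a box $S_0$ and $x\in\mathcal X$, there is an interior point $y$ of $S_0$ with $\nabla B(y)\ne0$ and $w(Z(x,y))\neq0$. This is because the image under $B$ of the interior points with $\nabla B\neq0$ is open and nonempty. All sets chosen below depend only on $A$, $B$ and $w$.

STEP 1. We show that $b$ is close to an affine function of $B$ on some box. By the observation, there is a good product $R\times S$ with an interior point $(x_0,y_0)$ at which $\nabla A\ne0$ and $\nabla B\ne0$. Choose compact intervals $T_1$ and $T_2$ around $A(x_0)$ and $B(y_0)$ that lie in the interiors of $A(R)$ and $B(S)$. By Lemma 6.1(i) and the Radon–Nikodym theorem, there is a bounded $\rho$ such that $\int_Ru(A)\rho(A)\,dx=\int_{T_1}u$ for all bounded Borel $u$.

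Let $K$ be a $C^1$ probability density on $\mathbb R$ with support in $T_1$. For $t\in B(S)$ put $\Phi(t)=\int K(s)\phi(s+t)\,ds$, so that $\Phi'(t)=-\int K'(s)\phi(s+t)\,ds$. Multiply the function in (14) by $K(A)\rho(A)$, or by $-K'(A)\rho(A)$, and integrate over $R$. Since $\int K=1$ and $\int K'=0$, we obtain constants $\alpha_1$ and $\tau$ with

$$\|\alpha_1+b-\Phi(B)\|_{L_p(S)}\le C\Delta,\qquad\|\tau-\Phi'(B)\|_{L_p(S)}\le C\Delta.$$

The second bound and Lemma 6.1(i) give $\int_{T_2}|\Phi'-\tau|\le C\Delta$. So $\Phi(t)-\tau t$ is within $C\Delta$ of a constant on $T_2$. Take a box $S_0\subset S$ around $y_0$ with $B(S_0)$ in the interior of $T_2$. Then, for some $\alpha_2$,

$$\|b-\tau B-\alpha_2\|_{L_p(S_0)}\le C\Delta.\tag{15}$$

STEP 2. We extend this to the whole cubes. Fix any $x_1\in\mathcal X$ and choose $y_1\in S_0$ by the observation. Let $R_1\times S_1$ be a good product that is a relative neighborhood of $(x_1,y_1)$, with $S_1\subset S_0$. Choose $\varepsilon>0$ such that $[B(y_1)-2\varepsilon,B(y_1)+2\varepsilon]$ lies in the interior of $B(S_1)$. Shrink $R_1$ so that $|A-A(x_1)|<\varepsilon$ on it.

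Put $a^*=a-\tau A$ and $\phi^*(z)=\phi(z)-\tau z-\alpha_2$. By (14) and (15), $\|a^*-\phi^*(Z)\|_{L_p(R_1\times S_1)}\le C\Delta$. Lemma 6.1(i), applied in $y$ for each $x$, yields

$$\int_{R_1}\int_{|z-Z(x_1,y_1)|\le\varepsilon}|a^*(x)-\phi^*(z)|^p\,dz\,dx\le C\Delta^p.$$

By Jensen's inequality, $a^*$ is within $C\Delta$ of a constant in $L_p(R_1)$. The relative interiors of finitely many such boxes $R_1$ cover $\mathcal X$. If two of these interiors meet, the corresponding constants differ by at most $C\Delta$. Since $\mathcal X$ is connected, $\|a-\tau A-\alpha_3\|_{L_p(\mathcal X)}\le C\Delta$ for some $\alpha_3$.

Now repeat this step with $x$ and $y$ interchanged, using the last bound in place of (15). This gives $\|b-\tau B-\alpha_4\|_{L_p(\mathcal Y)}\le C\Delta$ and completes the proof. $\square$

At an inner node, (A1) allows us to divide the children into two groups so that $Z_v=A(x)+B(y)$. Here $A$ and $B$ are nonconstant, and $x$ and $y$ are disjoint blocks of coordinates. Also, $m_v'$ is nonzero on a dense subset of $I_v$.

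PROOF OF PROPOSITION 2.1. Let $v$ be an inner node at which $\tilde A_v=\tau_0A_v+\text{const}$ with $\tau_0\ne0$. The root is such a node. Then

$$\tau_0m_v'(Z_v)\nabla Z_v=\tilde m_v'(\tilde Z_v)\nabla\tilde Z_v.$$

The points with $m_v'(Z_v)\ne0$ are dense in $\{\nabla Z_v\ne0\}$. By continuity, $\nabla\tilde Z_v=\tau(x,y)\nabla Z_v$ on all of that set, with a scalar $\tau(x,y)$.

Write $\tilde Z_v=\tilde A(x)+\tilde B(y)$ and fix $x_0,y_0$ with $\nabla A(x_0)\ne0$ and $\nabla B(y_0)\ne0$. The $y$-components show that $\tau(x,y_0)$ equals $\tau:=\tau(x_0,y_0)$ for all $x$. Hence $\nabla\tilde A=\tau\nabla A$ everywhere, and likewise $\nabla\tilde B=\tau\nabla B$. We have $\tau\ne0$ because $\tilde A_v$ is nonconstant. Thus $\tilde A_c=\tau A_c+\text{const}$ for every child $c$, and induction gives the first claim. Normalization and alignment force $\tau=1$ and make the constants vanish, which gives the second. $\square$

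PROOF OF THEOREM 2.2. (i) Let $v$ be inner and put $u=\sum_{c\in\mathrm{ch}(v)}D_cg$. By (4) and Lemma 6.2, there are $\tau,\alpha$ with $\|u-\tau Z_v-\alpha\|_p\le C\|D_vg\|_p$. Integrate against $1$ and $Z_v$ and use (3). This bounds $|\alpha|+|\tau|$, and hence $\|u\|_p$, by $C(\|D_vg\|_p+|\Gamma g|)$. By (4), the same bound holds for $\|g_v(Z_v)\|_p$.

Integrating $u$ over all coordinates that do not lie below a child $c$ gives $\|D_cg\|_p\le\|u\|_p+C|\Gamma g|$. Part (i) follows by descending from the root to the leaves.

(ii) We first record expansions that hold for any two networks of norm at most $M$. Put

$$h=\tilde\theta-\theta,\qquad e_0=\sum_v|h_v(Z_v)|,\qquad e_1=\sum_v|h_v'(Z_v)|,\qquad\eta=e_1+e_0^{1/2}.$$

We have $\tilde A_v-A_v=h_v(Z_v)+\tilde m_v(\tilde Z_v)-\tilde m_v(Z_v)$. Induction from the leaves gives $|\tilde A_v-A_v|+|\tilde Z_v-Z_v|\le Ce_0$. By Hölder continuity of $\tilde m_v'$,

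$$\tilde m_v(\tilde Z_v)-\tilde m_v(Z_v)=[m_v'(Z_v)+h_v'(Z_v)](\tilde Z_v-Z_v)+O(e_0^{3/2}),$$

and $|\tilde m_v'(\tilde Z_v)-m_v'(Z_v)|\le C\eta$. Further inductions, and the same Taylor expansion for $f\in W$, give the pointwise bounds

$$|\tilde A_v-A_v-D_vh|\le Ce_0\eta,\tag{16}$$

$$|f(\tilde Z_v)-f(Z_v)|\le C\big(|f'(Z_v)|e_0+\|f\|_We_0^{3/2}\big),\tag{17}$$

$$|\tilde D_vg-D_vg|\le C\sum_{u\in\mathcal T}\big(|g_u(\tilde Z_u)-g_u(Z_u)|+\eta|g_u(Z_u)|\big).\tag{18}$$

Since $|\tilde Z_v-Z_v|\le C\eta$, the integral of the right-hand side of (18) also bounds $|(\tilde\Gamma-\Gamma)g|$.

If both networks are normalized, then $\int(\tilde A_v-A_v)=0$ for $v\ne o$, and $2\int Z_v(\tilde Z_v-Z_v)=-\int(\tilde Z_v-Z_v)^2$ for inner $v$. With (16), this yields

$$\|\tilde H-H-Dh\|_p+|\Gamma h|\le C\|e_0\eta\|_p.\tag{19}$$

Part (i) now gives

$$|h|_p\le C\|\tilde H-H\|_p+C\|\eta\|_\infty|h|_p.$$

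Among the networks in (ii), $\|\tilde H-H\|_p\to0$ implies $\|\eta\|_\infty\to0$. Indeed, every subsequence has a further subsequence that converges in $C^1$ on compact sets. Its limit is normalized and aligned, so it agrees with $\theta$ on the $I_v$ by Proposition 2.1. The claim therefore holds when $\|\tilde H-H\|_p$ is below a positive threshold. Above the threshold it holds because $|h|_p$ is bounded. $\square$

PROOF OF COROLLARY 2.3. By interpolation, $\int(\hat m_v'')^2$ and $\sup|\hat m_v'|$ are $O_P(1)$. Extend the functions at the leaves affinely beyond $[0,1]$, and shift the functions so that $\int\hat A_v=0$ for $v\ne o$. Each such $\hat m_v$ then has a zero in the range of $\hat Z_v$. By induction all these ranges are bounded in probability. Since also $\|\hat H\|_2=O_P(1)$, we get $\|\hat\theta\|_W=O_P(1)$.

By compactness and the first part of Proposition 2.1, $\|\hat Z_v\|_2^{-1}=O_P(1)$ for inner $v$. The rescaling to (3) therefore preserves all these bounds, and Theorem 2.2(ii) applies. $\square$

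From now on, $\tilde\theta$ is the preliminary estimate and $h=\tilde\theta-\theta$. The symbol $\epsilon_n$ denotes a nonnegative random variable that is $O_P(n^{-\kappa})$ for some $\kappa>0$. It may change between occurrences and absorbs powers of $\log n$. Once a quantity is known to be $O_P(1)$, we work on an event of probability arbitrarily close to one on which it is bounded, and we let $C$ depend on the bound.

LEMMA 6.3. *Let* (A1)–(A4) *hold. Then $\|\tilde\theta\|_W=O_P(1)$, $|h|_2=O_P(n^{-1/3})$ and*

$$\|H-\tilde H+\tilde Dh\|_2+|\tilde\Gamma h|\le\epsilon_nn^{-1/2}.\tag{20}$$

*Moreover, simultaneously for all $g\in W^{\mathcal T}$,*

$$\sum_v\|g_v(\tilde Z_v)-g_v(Z_v)\|_2+\|(\tilde D-D)g\|_2+|(\tilde\Gamma-\Gamma)g|\le\epsilon_n\big(|g|_2+\lambda_n^{1/2}\|g\|_W\big).\tag{21}$$

*The same holds if the first stage is restricted to a subset that contains $\theta$.*

PROOF. STEP 1. We bound the distribution of $|\tilde H-H|$. By construction, $\sum_{M,j}|\mathcal B_{M,j}|e^{-\Lambda_{M,j}}\le1$. Bernstein's inequality, given the covariates, states that

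$$\Big|\sum_{i\le n_1}U_i1_B(X_i)\Big|\le C\big(\sqrt{N_Bs}+s\big)$$

with probability at least $1-2e^{-s}$. The lower binomial tail gives $n_1P(B)\le2N_B+2s$ with probability at least $1-e^{-s}$. Take $s$ to be a large multiple of $\Lambda_{M,j}$ and sum over all sets. It follows that $S(\theta)=O_P(1)$ and that $n_1P(B)\le2N_B+O_P(1)\Lambda_{M,j}$ uniformly. By the definition of $\tilde\theta$, also $S(\tilde\theta)+\|\tilde\theta\|_W=O_P(1)$.

Let $M$ bound the norms of $\theta$ and $\tilde\theta$, and put $\varepsilon=2^{-j}$. The Sobolev entropy bound [2] and the inequality $|\tilde H-H|\le Ce_0$ give $\Lambda_{M,j}\le C\varepsilon^{-1/2}$. Approximating $\tilde H$ and $H$ from $\mathcal N_{M,j}$, we find $B\in\mathcal B_{M,j}$ with

$$\{\tilde H-H>5\varepsilon\}\subset B\subset\{\tilde H-H>\varepsilon\}.$$

Hence

$$\varepsilon N_B\le[S(\theta)+S(\tilde\theta)]\big[(N_B\Lambda_{M,j})^{1/2}+\Lambda_{M,j}\big].$$

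This implies $N_B\le C\varepsilon^{-5/2}$ and $P(B)\le C\varepsilon^{-5/2}/n_1$. The same argument applies to $H-\tilde H$. By (A3) and the boundedness of $\tilde H-H$,

$$\operatorname{vol}\{|\tilde H-H|>t\}\le Ct^{-5/2}/n_1\qquad\text{for all }t>0.\tag{22}$$

Integration gives $\|\tilde H-H\|_2=O_P(n_1^{-2/5})$, so $\|\tilde H-H\|_\infty\le\epsilon_n$ by (12). For every fixed $p>5/2$, a second integration of (22) gives

$$\|\tilde H-H\|_p^p\le C\|\tilde H-H\|_\infty^{p-5/2}/n_1\le\epsilon_n/n.$$

STEP 2. We pass to the components. Theorem 2.2(ii), applied to an aligned version of $\tilde\theta$, shows that each $\tilde Z_v$ is within $o_P(1)$ of $Z_v$ or $-Z_v$ in $L_2$. By (A4), $\tilde\theta$ itself is aligned with probability tending to one. Theorem 2.2(ii) and Lemma 6.1(ii), with $q=3p+2$, therefore give

$$\|e_0\|_p\le\epsilon_nn^{-1/p}\quad(p>5/2),\qquad\|e_1\|_q\le\epsilon_nn^{-1/q}\quad(q>19/2).\tag{23}$$

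In particular, $|h|_2=O_P(n^{-1/3})$, and $\|\eta\|_\infty\le\epsilon_n$ by (12). The exponents $p=48/19$ and $q=48/5$ are admissible in (23), and $1/p+1/q=1/2$. Thus

$$\|e_0\eta\|_2\le\|e_0\|_{48/19}\|e_1\|_{48/5}+\|e_0\|_3^{3/2}\le\epsilon_nn^{-1/2}.$$

For $g=h$, (17) shows that the right-hand side of (18) is at most $Ce_0\eta$. Together with (19), this proves (20).

STEP 3. Lemma 6.1(ii) with $p=2$ reads $\|f'(Z_v)\|_8\le C\|f(Z_v)\|_2^{1/4}\|f\|_W^{3/4}$. By (17) and (23),

$$\begin{aligned}\|f(\tilde Z_v)-f(Z_v)\|_2&\le C\|f'(Z_v)\|_8\|e_0\|_{8/3}+C\|f\|_W\|e_0\|_3^{3/2}\\&\le\epsilon_n\|f(Z_v)\|_2^{1/4}(n^{-1/2}\|f\|_W)^{3/4}+\epsilon_nn^{-1/2}\|f\|_W\\&\le\epsilon_n\big(\|f(Z_v)\|_2+\lambda_n^{1/2}\|f\|_W\big).\end{aligned}$$

This bound, (18) and $\|\eta\|_\infty\le\epsilon_n$ imply (21). $\square$

For the second stage, define the inner product

$$Q_n(g,g')=P_n(\tilde Dg\,\tilde Dg')+(\log n)(\tilde\Gamma g)^{\mathsf T}\tilde\Gamma g'+\lambda_n\langle g,g'\rangle_W.$$

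Define $Q$ in the same way with $P$ in place of $P_n$, and denote the norms by $\|\cdot\|_{Q_n}$ and $\|\cdot\|_Q$. Let $n_2\asymp n$ be the size of the subsample used in $P_n$. Let $\mathcal G$ be generated by all covariates and by the responses outside that subsample.

LEMMA 6.4. *Let* (A1)–(A4) *hold. With probability tending to one, for all $g,g'$,*

$$|g|_2+\lambda_n^{1/2}\|g\|_W\le C\|g\|_Q,\qquad|Q_n(g,g')-Q(g,g')|\le\epsilon_n\|g\|_Q\|g'\|_Q.\tag{24}$$

*Let a closed subspace $\mathbb V\subset W^{\mathcal T}$ and $g^0\in\mathbb V$ depend on the data only through the first part. Suppose that $\|g^0\|_W=O_P(1)$ and that* (20) *holds with $-g^0$ in place of $h$. Then the minimizer of* (5) *over $\mathbb V$ has the form $\bar g=g^0+\xi+b$ with $\xi,b\in\mathbb V$, where*

$$Q_n(\xi,g)=P_n(U\tilde Dg)\quad(g\in\mathbb V),\qquad\|b\|_{Q_n}=o_P(n^{-1/2}).\tag{25}$$

*Let $\|\ell\|$ be the norm dual to $\|\cdot\|_{Q_n}$. For $\mathcal G$-measurable continuous linear functionals $\ell$ on $\mathbb V$, and families $\mathcal L$ of them that contain zero,*

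$$E[\ell(\xi)^2|\mathcal G]\le C\|\ell\|^2/n,\tag{26}$$

$$E\Big[\sup_{\ell\in\mathcal L}|\ell(\xi)|\,\Big|\,\mathcal G\Big]\le O_P(n^{-1/2})\int_0^\infty\sqrt{\log N(t,\mathcal L,\|\cdot\|)}\,dt.\tag{27}$$

*The factor $O_P(n^{-1/2})$ does not depend on $\mathcal L$.*

PROOF. Theorem 2.2(i) and (21) give

$$|g|_2\le C(\|\tilde Dg\|_2+|\tilde\Gamma g|)+\epsilon_n(|g|_2+\lambda_n^{1/2}\|g\|_W).$$

With (A3), this proves the first part of (24).

Condition on the first part of the sample. In the Hilbert space $(W^{\mathcal T},Q)$, let $y(x)$ represent the functional $g\mapsto\tilde Dg(x)$. Then $\|P(y\otimes y)\|\le1$ in operator norm. The function $\tilde Dg$ satisfies (12) with $L=C\|g\|_W$. Hence

$$\sup_x\|y(x)\|_Q^2\le C\lambda_n^{-d/(d+1)}\le\epsilon_nn.$$

Theorem 3.1 of Rudelson and Vershynin [16] states the following. If $y_1,\dots,y_N$ are independent copies of a random vector with $\|y\|\le L$ and $\|E\,y\otimes y\|\le1$, then

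$$E\Big\|N^{-1}\sum_iy_i\otimes y_i-E\,y\otimes y\Big\|\le CL\sqrt{(\log N)/N},$$

provided that the right-hand side is less than one. The constant is absolute, so the result extends to separable Hilbert spaces by finite-dimensional projection. This proves the second part of (24).

We also apply this theorem to a constant multiple of $U1\{|U|\le\log^2n\}y(X)$. By (A2), $nE[U^21\{|U|>\log^2n\}]\to0$. It follows that $V=\|P_n(U^2y\otimes y)\|$ has expectation $O_P(1)$ given the first part.

Put $R=H-\tilde H-\tilde Dg^0$. The normal equations for (5) are

$$Q_n(\bar g-g^0,g)=P_n(U\tilde Dg)+P_n(R\tilde Dg)-(\log n)(\tilde\Gamma g^0)^{\mathsf T}\tilde\Gamma g-\lambda_n\langle g^0,g\rangle_W$$

for $g\in\mathbb V$. Let $b$ represent the last three terms. By the Cauchy–Schwarz inequality, (20) and Markov's inequality,

$$\|b\|_{Q_n}^2\le P_nR^2+(\log n)|\tilde\Gamma g^0|^2+\lambda_n\|g^0\|_W^2=o_P(n^{-1}).$$

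This proves (25).

Let $r_\ell\in\mathbb V$ represent $\ell$ with respect to $Q_n$. Then $\ell(\xi)=P_n(U\tilde Dr_\ell)$ and $P_n(\tilde Dr_\ell)^2\le\|\ell\|^2$, which gives (26).

For (27), symmetrize with independent random signs, conditionally on $\mathcal G$. Given the errors as well, the increment of the symmetrized process between $\ell$ and $\ell'$ is sub-Gaussian with variance factor

$$n_2^{-1}P_n\big[U^2\{\tilde D(r_\ell-r_{\ell'})\}^2\big]\le CV\|\ell-\ell'\|^2/n.$$

Dudley's entropy bound ([21], Corollary 2.2.8) now gives (27), with the factor $Cn^{-1/2}E[V^{1/2}|\mathcal G]$. $\square$

PROOF OF THEOREM 3.1. Changing $m_v$ outside $I_v$ does not affect the data, so we may assume that $m_v\in\mathcal F_l$. Lemma 6.4 with $\mathbb V=W^{\mathcal T}$ and $g^0=-h$ gives

$$\bar m_v=m_v+\xi_v+b_v,\qquad\bar m_v^\dagger=m_v+\xi_v^\dagger+b_v^\dagger.$$

By (21) and (24), $\|g_v\|_v\le C\|g\|_{Q_n}$ for all $g$, with probability tending to one. Thus $\|b_v\|_v=o_P(n^{-1/2})$, and the functional $g\mapsto\langle g_v,f\rangle_v$ has norm at most $C\|f\|_v$. The same holds for the third part of the sample. Put

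$$L_j=\|\hat m_{v,j}-m_v\|_v^2+n^{-1}\|\hat m_{v,j}\|_W^2.$$

STEP 1. We show that $L_l=O_P(\delta_n^2)$. Comparison with $m_v$ in (6) gives

$$L_l\le2\langle\xi_v+b_v,\hat m_{v,l}-m_v\rangle_v+C/n.\tag{28}$$

Let $\Xi(\delta)$ be the supremum of $|\langle\xi_v,f-m_v\rangle_v|$ over $f\in\mathcal F_l$ with $\|f-m_v\|_v\le\delta$. Apply (27) and (8), taking for $\nu$ the law of $\tilde Z_v$ under Lebesgue measure. This gives $E[\Xi(\delta)|\mathcal G]\le O_P(1)\delta_n\delta$, uniformly for $\delta\ge\delta_n$.

Suppose that $\|b_v\|_v\le\delta_n$ and that $\delta/2<\|\hat m_{v,l}-m_v\|_v\le\delta$, where $\delta=2^i\delta_n$. For $i$ above a fixed constant, (28) forces $\Xi(\delta)\ge\delta^2/16$. This has conditional probability at most $O_P(1)2^{-i}$. Summing over large $i$ shows that $\|\hat m_{v,l}-m_v\|_v=O_P(\delta_n)$. Inserting this in (28) and using the bound for $\Xi$ again proves the claim.

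STEP 2. We show that $L_{\hat l}=O_P(\delta_n^2)$. Up to a term that does not depend on $j$, criterion (7) at $j$ equals

$$L_j+j^2/n-2\langle\xi_v^\dagger+b_v^\dagger,\hat m_{v,j}-m_v\rangle_v.$$

Put $T_j=\langle\xi_v^\dagger,\hat m_{v,j}-m_v\rangle_v/\|\hat m_{v,j}-m_v\|_v$, with $0/0=0$. The last term in the display is at most $L_j/2+4T_j^2+4\|b_v^\dagger\|_v^2$ in absolute value. Hence

$$\tfrac12L_{\hat l}\le\tfrac32L_l+l^2/n+4T_l^2+8\|b_v^\dagger\|_v^2+\sup_j(4T_j^2-j^2/n).$$

The $\hat m_{v,j}$ do not involve the third part of the sample. By (26), the conditional second moment of each $T_j$ is therefore at most $C/n$. So the supremum exceeds $s/n$ with conditional probability at most $\sum_jC/(s+j^2)$, which tends to zero as $s\to\infty$. This proves the claim.

STEP 3. For $f=\hat m_v-m_v$, we have shown that $\|f\|_v+n^{-1/2}\|f\|_W=O_P(\delta_n)$. By (21),

$$\|f(Z_v)\|_2\le\|f\|_v+\epsilon_n\big(\|f(Z_v)\|_2+\lambda_n^{1/2}\|f\|_W\big),$$

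and (9) follows.

STEP 4. Let the true networks $\theta_n$ be as in the last part of the theorem. They converge to $\theta$ in $C^1$ on compact sets. The inequalities in (A4), and the lower bounds for $G$ and $1-G$ in Lemma 6.1, therefore hold uniformly for large $n$. The proof of Lemma 6.2 uses finitely many boxes and intervals, subject to conditions that persist under small $C^1$ perturbations. The same sets, and one constant, thus serve for all large $n$. The compactness argument for Theorem 2.2(ii) still applies, because $H_{\theta_n}\to H_\theta$ and Proposition 2.1 is needed only at $\theta$. All other constants depend on the true network only through a bound on its norm. $\square$

PROOF OF THEOREM 3.3. Write

$$\Pi\bar m_v-m_v=(\Pi m_v-m_v)+\Pi\xi_v+\Pi b_v.$$

The first term is $O(K_n^{-s})$ uniformly on $J$. Expand the other two in the orthonormal Legendre polynomials of the cells. These are bounded by $CK_n^{1/2}$, and a bounded number of them are nonzero at any point.

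Each of the $O(K_n)$ coefficients is a linear functional of norm at most $C$. This follows from (24) and, if $v$ is inner, Lemma 6.1(i). By (27) and (25), the largest coefficient of $\xi_v+b_v$ is $O_P(\sqrt{(\log n)/n})$. The total error is therefore $O_P(K_n^{-s}+\sqrt{K_n(\log n)/n})$. $\square$

PROOF OF THEOREM 4.1. STEP 1. By (A5) and compactness,

$$\sum_{v\in\mathcal P}\|[\mu_v(\beta)-\mu_v(\beta_0)](Z_v)\|_2\ge c|\beta-\beta_0|\qquad(\beta\in\mathcal K).$$

Lemma 6.3 thus gives $|\tilde\beta-\beta_0|=O_P(n^{-1/3})$. With probability tending to one, $t(g)$ is well defined on $\mathbb V(\tilde\beta)$ and satisfies $|t(g)|\le C|g|_2$ there.

Let $g^0$ equal $\dot\mu(\tilde\beta)(\beta_0-\tilde\beta)$ on $\mathcal P$ and $-h$ elsewhere. Then $\|g^0+h\|_W=O_P(n^{-2/3})$, so Lemma 6.4 applies with $\mathbb V=\mathbb V(\tilde\beta)$. It gives

$$\hat\beta-\beta_0=t(\bar g-g^0)=t(\xi)+o_P(n^{-1/2}).$$

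STEP 2. We consider one coordinate of $t$ and $\varphi$. By (10), there is a vector $\gamma$ with $t(g)=P(\varphi Dg)+\gamma^{\mathsf T}\Gamma g$ on $\mathbb V(\beta_0)$. Match the elements of $\mathbb V(\beta_0)$ and $\mathbb V(\tilde\beta)$ that have the same coefficient vector and the same components outside $\mathcal P$. Each $g\in\mathbb V(\tilde\beta)$ differs from its match by at most $\epsilon_n|g|_2$ in $W^{\mathcal T}$. Since $|\tilde\Gamma g|\le(\log n)^{-1/2}\|g\|_Q$, (21) and (24) give

$$t(g)=P(\varphi\tilde Dg)+o_P(1)\|g\|_Q\qquad\text{uniformly on }\mathbb V(\tilde\beta).$$

Fix $\varepsilon>0$. Choose $g^*\in\mathbb V(\beta_0)$ with $\Gamma g^*=0$ and $\|Dg^*-\varphi\|_{L_2(P)}\le\varepsilon$. Its match $\tilde g^*$ satisfies $\|\tilde D\tilde g^*-Dg^*\|_2+|\tilde\Gamma\tilde g^*|\le\epsilon_n$. By (24), uniformly in $g$,

$$Q_n(\tilde g^*,g)=P(Dg^*\,\tilde Dg)+o_P(1)\|g\|_Q.$$

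The functional $\ell=t-Q_n(\tilde g^*,\cdot)$ therefore has norm at most $\varepsilon+o_P(1)$. By (25),

$$t(\xi)-P_n(U\varphi)=\ell(\xi)+P_n[U(\tilde D\tilde g^*-\varphi)].$$

Both terms on the right have conditional second moment at most $C(\varepsilon+o_P(1))^2/n$. For the first this is (26), and for the second we condition on the first part of the sample. Since $\varepsilon$ is arbitrary and $n_1/n\to0$, (11) follows.

STEP 3. By (16)–(18), $H_\vartheta$ and the left-hand sides of (3) are continuously differentiable functions of $\vartheta\in W^{\mathcal T}$. By the surjectivity in (A5) and the implicit function theorem, every $g\in\mathbb V(\beta_0)$ with $\Gamma g=0$ is the tangent of a curve of normalized networks in the model.

Under Gaussian errors, this curve has score $\sigma^{-2}U\,Dg(X)$, and the derivative of $\beta$ along it is

$$t(g)=E[\varphi(X)U\cdot\sigma^{-2}U\,Dg(X)].$$

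The coordinates of $\varphi(X)U$ lie in the closure of these scores and are orthogonal to the scores for $\sigma$ and $P$. Hence $\varphi(X)U$ is the efficient influence function. An estimator that is asymptotically linear in this function is regular and efficient ([20], Lemma 25.23). $\square$

## REFERENCES

[1] BARAUD, Y. and BIRGÉ, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* **50** 285–314.

[2] BIRMAN, M. Š. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* **73** 331–355.

[3] DAVIES, P. L. and KOVAC, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29** 1–65.

[4] FRONZI, M. (2026). Uniqueness of shallow Kolmogorov–Arnold networks: Sparse nodes, few inputs, and exact reconstruction. arXiv:2612.38050.

[5] GREGORY, K., MAMMEN, E. and WAHL, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* **49** 1514–1536.

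[6] HYERS, D. H., ISAC, G. and RASSIAS, TH. M. (1998). *Stability of Functional Equations in Several Variables*. Birkhäuser, Boston.

[7] HOROWITZ, J. L. (2001). Nonparametric estimation of a generalized additive model with an unknown link function. *Econometrica* **69** 499–513.

[8] HOROWITZ, J. L., KLEMELÄ, J. and MAMMEN, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12** 271–298.

[9] HOROWITZ, J. L. and MAMMEN, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* **35** 2589–2619.

[10] HOROWITZ, J. L. and MAMMEN, E. (2011). Oracle-efficient nonparametric estimation of an additive model with an unknown link function. *Econometric Theory* **27** 582–608.

[11] JOHNSON, O. and BARRON, A. (2004). Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields* **129** 391–409.

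[12] JUDITSKY, A. B., LEPSKI, O. V. and TSYBAKOV, A. B. (2009). Nonparametric estimation of composite functions. *Ann. Statist.* **37** 1360–1404.

[13] KOHLER, M. and LANGER, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.* **49** 2231–2249.

[14] LIN, H., PAN, L., LV, S. and ZHANG, W. (2018). Efficient estimation and computation for the generalised additive models with unknown link function. *J. Econometrics* **202** 230–244.

[15] LIU, W., CHATZI, E. and LAI, Z. (2025). On the rate of convergence of Kolmogorov–Arnold network regression estimators. arXiv:2509.19830.

[16] RUDELSON, M. and VERSHYNIN, R. (2007). Sampling from large matrices: An approach through geometric functional analysis. *J. ACM* **54** Art. 21.

[17] SCHMIDT-HIEBER, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* **48** 1875–1897.

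[18] STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

[19] VAN DE GEER, S. and MURO, A. (2014). The additive model with different smoothness for the components. arXiv:1405.6584.

[20] VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

[21] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[22] WAHL, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

[23] YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.

[24] ZHANG, J. and LIAN, H. (2018). Partially linear additive models with unknown link functions. *Scand. J. Statist.* **45** 255–282.
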